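\documentclass[11pt]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\M}{\mathsf M}
\newcommand{\I}{\mathsf I}
\newcommand{\cF}{\mathcal F}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm i}

\title{Derivative B\'ezout Inversion and Multipoint Evaluation\\
over Prime Fields of Polynomial Size\\
in $O(m\log m\,(\log\log m)^2)$ Word Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
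\maketitle

\begin{abstract}
Given $m$ distinct nodes $a_i$, product trees compute the B\'ezout pair of
$Z=\prod_i(X-a_i)$ and $Z'$ at a cost of about $m\log^2m$. The same two
logarithms occur in multipoint evaluation, interpolation, and polynomial
gcd. Over prime fields we replace one of them by doubly logarithmic
factors. For every odd prime $p$, all four problems over $\F_p$ are solved
deterministically with
\[
 O\bigl(m\log m\,\log\log m\,\log\log(mp)+\log p\bigr)
\]
operations on words of $\Theta(\log(mp))$ bits. For $p\le m^{O(1)}$ this is
$O(m\log m\,(\log\log m)^2)$. The bound holds on all inputs and needs
neither preprocessing nor roots of unity in $\F_p$. For the three problems
on nodes we also give Boolean circuits of size
$O(m\log m\,(\I(b)+b(\log\log mb)^4))$ plus one field inversion, where $p$
has $b$ bits and $\I(b)$ is the cost of a $b$-bit multiplication. The proof
factors the Fourier transform into an integer matrix and $O(\log\log m)$
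layers that are cheap to apply numerically. The integer factor allows exact
reduction modulo $p$ without a return to coefficients. Because the
algorithms round, they give no bound for algebraic straight-line programs.
\end{abstract}

\section{Introduction}

Take distinct elements $a_1,\ldots,a_m$ of a field, with $m\ge2$, and put
$Z=\prod_i(X-a_i)$. The \emph{canonical B\'ezout pair} is the unique
solution of
\begin{equation}\label{eq:bezout}
 sZ+tZ'=1,\qquad \deg t<m,\quad \deg s<m-1.
\end{equation}
Zeng~\cite{Zeng} considers whether $O(m\log m)$ field operations suffice to
obtain it from the nodes. He proves that for generic programs in
characteristic zero the task is equivalent, up to polynomial
multiplications, to evaluation and interpolation at arbitrary nodes. This
leads to the underlying question: must a product tree pay for a Fourier
transform at each of its $\log m$ levels?

The bound $O(\M(m)\log m)$ of Borodin and Moenck~\cite{BM}, where $\M$ is
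the cost of polynomial multiplication, does pay it. So does the fast
Euclidean algorithm~\cite[Chapter~11]{GG}. Ben-Sasson, Carmon, Kopparty, and
Levit~\cite{ECFFT} keep the whole tree in an evaluation representation, but
spend $O(n\log n)$ operations to extend each table of $n$ values. Van der
Hoeven~\cite{vdH} saves a factor $\log\log m$ when the moduli are fixed in
advance. The recent Fourier algorithms of cost $O(n(\log n)^{1-\delta})$ in
exact complex arithmetic have $\delta=10^{-13}$ in~\cite{OpenAI} and
$\delta\approx0.003$ in~\cite{YL}. Even if they are carried over to a finite
field, substituting them in the tree leaves the exponent of $\log m$ above
$1.99$.

We lower this exponent to $1+o(1)$ for prime fields of polynomial size,
counting word operations. There are three results.
\begin{enumerate}[leftmargin=2.1em]
\item Polynomials of degree less than $n$ modulo an odd integer
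 $q\le n^{O(1)}$ have an exact linear representation in which multiplication
 and truncation both take $O(n(\log\log n)^2)$ word operations. Conversion
 to or from coefficients takes $O(n\log n)$ (Theorem~\ref{thm:codes}).
\item For odd primes $p\le m^{O(1)}$, the canonical pair, multipoint
 evaluation, interpolation, and the extended gcd over $\F_p$ take
 $O(m\log m\,(\log\log m)^2)$ word operations. The nodes are part of the
 input, and no genericity is assumed. Theorems~\ref{thm:main}
 and~\ref{thm:gcd} give the bounds for all odd $p$.
\item The gain for the problems on nodes persists in Boolean circuits
 (Theorem~\ref{thm:bit}). In particular, if a $b$-bit product is charged
 $b\log b$ and $\log\log p\ge(\log\log m)^4$, then the canonical pair has
 the bit cost of $O(m\log m)$ field multiplications and one inversion.
\end{enumerate}

Several ingredients are known. Our integer matrix iterates Nussbaumer's
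polynomial transform~\cite{Nus}, a relative of the Sch\"onhage--Strassen
transform~\cite{SS}, without the zero padding that those algorithms need.
Numerical resampling as a way to reach a polynomial transform is an idea of
Harvey and van der Hoeven~\cite{HvdH}. Multipole methods were applied to
trigonometric interpolation by Dutt and Rokhlin~\cite{DR}, and inside a
factorization of the Fourier matrix by Edelman, McCorquodale, and
Toledo~\cite{EMT}. Pan, Reif, and Tate~\cite{PRT} reduced the dependence of
multipole methods on the precision by using fast polynomial arithmetic. We
put these tools to a different use. The integer transform is executed only
on inputs and outputs. In between, its image is the lattice to which
numerical results are rounded and on which they are reduced modulo~$p$.

The choice of model matters. Our algorithms lift residues to integers and
round complex numbers, so they are not straight-line programs over $\F_p$.
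The purely algebraic form of Zeng's question is not settled here.

\section{Models and the classical recurrences}\label{sec:model}

\subsection{Word and bit models}

We write $\log x$ for $\log_2\max(x,2)$, so every iterated logarithm is at
least one. For a problem of size $m$ over $\F_p$, a \emph{word} has
$\Theta(\log(mp))$ bits. A \emph{word operation} is an addition,
subtraction, multiplication, integer division, comparison, or memory access.
A ring operation in $\F_p$ then costs $O(1)$ and an inversion costs
$O(\log p)$. Fixed-point arithmetic on complex numbers of $O(\log(mp))$ bits
also costs $O(1)$. Our word algorithms are uniform, and their running times
include the computation of all constants. The Boolean circuits of
Section~\ref{sec:bit} have bounded fan-in and may depend on $m$ and $p$.

In the word model a complex FFT gives $\M(m)=O(m\log m)$, so the classical
algorithms cost $O(m\log^2m)$ apart from inversions. We shall use a bounded
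number of ordinary products, and of ordinary divisions by monic polynomials,
in degree $O(m)$. By~\cite{CK} and Newton iteration~\cite[Chapter~9]{GG},
each takes
\begin{equation}\label{eq:ordinary}
 O(m\log m)\text{ multiplications and }
 O(m\log m\log\log m)\text{ additions in }\F_p.
\end{equation}

\subsection{Products and slices}

The \emph{slices} of $f=\sum_hf_hX^h$ are the polynomials
\[
 [f]_i^j=\sum_{i\le h<j}f_hX^{h-i}.
\]
Place the nodes at the leaves of a balanced binary tree. For a vertex $v$,
let $m_v$ be the number of leaves below it, and let $Z_v$ be the product of
the corresponding factors $X-a_i$. Given scalars $c_i$, put
\[
 L_v=\sum_{i\text{ below }v}c_i\,\frac{Z_v}{X-a_i}.
\]
Given $f$ of degree less than $m$, let $u_h$ be the coefficient of $X^{-h}$
in the expansion of $f/Z_v$ at infinity, and put
$W_v=\sum_{h=1}^{m_v}u_hX^{m_v-h}$. The recurrence for $W_v$ below is the
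transposed, or scaled, remainder tree~\cite{BLS,Ber}.

\begin{lemma}[Tree recurrences]\label{lem:tree}
If $v$ has children $v'$ and $v''$, in either order, then
\begin{equation}\label{eq:tree}
 Z_v=Z_{v'}Z_{v''},\qquad
 L_v=L_{v'}Z_{v''}+L_{v''}Z_{v'},\qquad
 W_{v'}=[W_vZ_{v''}]_{m_{v''}}^{m_v}.
\end{equation}
At the root, $W_v$ is the quotient of $X^mf$ by $Z$. At the leaf $i$, it is
$f(a_i)$.
\end{lemma}

\begin{proof}
The first two identities are immediate. Up to a polynomial, $f/Z_v$ equals
$X^{-m_v}W_v+O(X^{-m_v-1})$. Multiplying by $Z_{v''}$ shows that, up to a
polynomial,
\[
 f/Z_{v'}=X^{-m_v}W_vZ_{v''}+O(X^{-m_{v'}-1}).
\]
The coefficients of $X^{-1},\ldots,X^{-m_{v'}}$ give the third identity.
Finally, $f/Z$ has no polynomial part, and the coefficient of $X^{-1}$ in
$f/(X-a_i)$ is $f(a_i)$.
\end{proof}

It is therefore enough to find a representation in which sums, products,
and slices are all cheap.

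\section{Moving values between cosets}\label{sec:coset}

Let $\mu_n\subset\CC$ be the group of $n$th roots of unity. Fix a power of
two $N\ge4$ and an integer $P\ge\log N$. In this section an \emph{operation}
acts on fixed-point numbers of $O(P)$ bits, and a table of $\mu_N$ to that
precision is assumed. Inputs and outputs have real and imaginary parts in
$2^{-2P}\ZZ$.

Let $n$ divide $N$, let $\alpha,\beta\in\mu_N$, and let $0\le l\le n$. The
associated \emph{coset transfer} is the linear map on $\CC^n$ that sends the
values on $\alpha\mu_n$ of a polynomial $h$ of degree less than $n$ to the
values on $\beta\mu_n$ of $h\bmod X^l$. Since
\[
 \sum_{\xi\in\alpha\mu_n}|h(\xi)|^2=n\sum_j|h_j|^2,
\]
a coset transfer has Euclidean operator norm at most one. It is unitary when
$l=n$.

\begin{lemma}[Coset transfer]\label{lem:coset}
On inputs of modulus at most $2^P$, a coset transfer can be computed to
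within $2^{-P}$ in each coordinate with $O(n\log P)$ operations.
\end{lemma}

\begin{proof}
Let $B$ be the least power of two with $B\ge P^c$, where the absolute
constant $c\ge2$ is chosen below. Put $M=32B$. If $n<M$, an inverse FFT, a
diagonal scaling, and an FFT do the work in $O(n\log n)=O(n\log P)$
operations. Assume from now on that $n\ge M$.

\emph{Reduction to one kernel.} Write $\omega^z=\exp(2\pi\ii z/n)$. After a
cyclic shift of the outputs, we may suppose that
$\gamma=\beta/\alpha=\omega^\theta$ with $|\theta|\le1/2$. In terms of the
inputs $x_v=h(\alpha\omega^v)$, the outputs are
\[
 y_u=\frac1n\sum_{v<n}x_v\sum_{j<l}(\gamma\omega^{u-v})^j.
\]
Summing the geometric series for $v\ne u$ gives
\begin{equation}\label{eq:kernel}
 ny=\Bigl(\sum_{j<l}\gamma^j\Bigr)x+Cx-\gamma^lDCD^{-1}x.
\end{equation}
Here $D=\diag(\omega^{lu})_u$, and $C$ is cyclic convolution with the
$n$-periodic function
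\[
 \kappa(0)=0,\qquad
 \kappa(d)=\frac1{1-\omega^{d+\theta}}\quad(d\not\equiv0\bmod n).
\]
We have $|\kappa|\le n$. It remains to apply $C$.

\emph{Approximation on blocks.} Put $\rho=\exp(2\pi\ii/M)$ and $J=8P\le M$.
For each residue $\Delta$ modulo $n/B$, represented with
$|\Delta|\le n/(2B)$, we construct a polynomial
$G_\Delta(z)=\sum_{j<M}g_{\Delta,j}z^j$ such that
\begin{equation}\label{eq:approx}
 |G_\Delta(\rho^d)-\kappa(B\Delta+d)|\le n2^{1-J}\quad(|d|<B),
 \qquad |g_{\Delta,j}|\le n4^J.
\end{equation}
For the nine residues with $|\Delta|\le4$, interpolate the required values
exactly, taking the value zero at the other $M$th roots of unity. One FFT
per residue gives the coefficients, which have modulus at most $n$.

For $|\Delta|\ge5$ we shall have $\deg G_\Delta<J$. On the disc
$|w|\le1/2$, set
\[
 E(w)=B\Delta+\theta+\frac{M}{2\pi\ii}\ln(1+w),\qquad
 \phi(w)=\frac1{1-\omega^{E(w)}}.
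\]
Since $|\ln(1+w)|\le\ln2$, we have $|E(w)-B\Delta|\le4B$. Hence
$B\le|\operatorname{Re}E(w)|\le n-B$. The argument of $\omega^{E(w)}$ is thus
at distance at least $2\pi B/n$ from $2\pi\ZZ$, and
\[
 |1-\omega^{E(w)}|\ge\sin(2\pi B/n)\ge1/n.
\]
So $\phi=\sum_j\phi_jw^j$ is analytic on the disc, and Cauchy's estimate
gives $|\phi_j|\le n2^j$. Define
\[
 G_\Delta(z)=\sum_{j<J}\phi_j(z-1)^j.
\]
Its coefficients have modulus at most $n4^J$. For $|d|<B$ we have
$|\rho^d-1|<1/4$ and $\phi(\rho^d-1)=\kappa(B\Delta+d)$. The omitted terms
sum to at most $n2^{1-J}$ in modulus, which proves~\eqref{eq:approx}.

The series $\phi$ is the reciprocal of
$1-\omega^{B\Delta+\theta}(1+w)^{M/n}$. The latter has coefficients of
modulus at most $2$ and constant term of modulus at least $1/n$. The usual
recurrence for a reciprocal therefore loses $O(P)$ bits in each of its $J$
steps. Using schoolbook arithmetic on $O(P^2)$ bits, we obtain the
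coefficients of $G_\Delta$ to $O(P)$ bits with $O(P^c)$ operations, for an
absolute $c\ge2$ that does not depend on $B$. This fixes $c$. All the
$G_\Delta$ together then cost $O(M\log M+P^cn/B)=O(n\log P)$.

\emph{Application.} For $0\le u<B$ and $U$ modulo $n/B$, approximate
$(Cx)_{BU+u}$ by
\begin{equation}\label{eq:three}
 \sum_V\sum_{v<B}G_{U-V}(\rho^{u-v})\,x_{BV+v}
 =\sum_{j<M}\rho^{ju}\sum_Vg_{U-V,j}\sum_{v<B}\rho^{-jv}x_{BV+v}.
\end{equation}
By~\eqref{eq:approx}, the error is at most $n^22^{P+1-J}\le2^{1-5P}$. On the
right, the inner and outer sums are $2n/B$ FFTs of length $M$. They cost
$O(n\log B)=O(n\log P)$. For $j\ge J$, each middle sum has at most nine
nonzero terms, so these sums cost $O(n)$ in all. For each $j<J$, the middle
sums form one cyclic convolution of length $n/B$. By FFT, these convolutions
cost $O(J(n/B)\log n)=O(nP^2/B)=O(n)$.

Finally, \eqref{eq:kernel} and~\eqref{eq:three} consist of a bounded number
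of stages. Each stage is a collection of FFTs of length at most $n$, of sums
of at most $n$ terms, or of multiplications by constants of modulus
$2^{O(P)}$. All values have modulus $2^{O(P)}$, and a radix-two FFT amplifies
errors by at most $n^{O(1)}$. With $e$ fractional bits, the total rounding
error is therefore $2^{O(P)-e}$. Thus $e=O(P)$ suffices, here and in the case
$n<M$.
\end{proof}

\section{An integer factor of the Fourier transform}\label{sec:factor}

For a power of two $n$, let $\Omega_n=\{\xi\in\CC:\xi^n=-1\}$. This is a
coset of $\mu_n$, and its elements are the primitive $2n$th roots of unity.
Identify a polynomial of degree less than $n$ with its coefficient vector,
and write
\[
 \cF_nf=(f(\xi))_{\xi\in\Omega_n}.
\]

We define an $n\times n$ integer matrix $H_n$. Let $H_1$ and $H_2$ be
identity matrices. For $n=2^\nu\ge4$, put $r=2^{\lceil\nu/2\rceil}$ and
$k=n/r$, so that $k$ divides $r$. Write uniquely
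\[
 f(X)=\Phi(X,X^r),\qquad \deg_X\Phi<r,\quad \deg_Y\Phi<k.
\]
For the $k$ odd integers $j$ between $0$ and $2k$, set
\begin{equation}\label{eq:H}
 g_j=\Phi(X,X^{jr/k})\bmod(X^r+1),\qquad H_nf=(H_rg_j)_j.
\end{equation}
For example, $H_4f=(f_0-f_3,\ f_1+f_2,\ f_0+f_3,\ f_1-f_2)$.

\begin{lemma}\label{lem:H}
For $n\ge2$, one has $H_n^{\mathsf T}H_n=(n/2)I$. Both $H_n$ and
$H_n^{\mathsf T}$ can be applied with $O(n\log n)$ additions and sign changes.
\end{lemma}

\begin{proof}
Let $R$ be the matrix of multiplication by $X^{r/k}$ modulo $X^r+1$. It is a
signed permutation matrix with $R^k=-I$. The map $f\mapsto(g_j)_j$ has block
matrix $T=(R^{jl})_{j,l}$, where $0\le l<k$. The $(l,l')$ block of
$T^{\mathsf T}T$ is
\[
 R^d\sum_{i<k}R^{2di},\qquad d=l'-l.
\]
If $d\ne0$, every eigenvalue of $R^{2d}$ is a $k$th root of unity other than
$1$, so the block vanishes. Hence $T^{\mathsf T}T=kI$, and induction gives
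$H_n^{\mathsf T}H_n=k(r/2)I$.

The map $T$ multiplies block $l$ by $R^l$ and then performs a Fourier
transform of length $k$ with root $R^2$. The radix-two algorithm does this
with $O(n\log k)$ additions and sign changes, and likewise for
$T^{\mathsf T}$. Along the recursion, the values of $\log k$ sum to less than
$\log n$.
\end{proof}

\begin{proposition}[Factorization]\label{prop:factor}
For $n\ge2$, the matrix $U_n=\cF_nH_n^{-1}$ has the form
\[
 U_n=V_1\cdots V_d\,(\cF_2\oplus\cdots\oplus\cF_2),
 \qquad d=O(\log\log n).
\]
Each $V_i$ is the product of a direct sum of unitary coset transfers,
between cosets contained in $\mu_{2n}$, and a permutation. The permutation
is computable with $O(n)$ word operations.
\end{proposition}

\begin{proof}
The case $n=2$ is trivial. For $n\ge4$, the set $\Omega_n$ is the disjoint
union of the cosets
\[
 \{\xi:\xi^r=\eta\},\qquad \eta\in\Omega_k,
\]
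of $\mu_r$. On the coset belonging to $\eta$, the polynomial $f$ agrees with
$\Phi(X,\eta)$, which has degree less than $r$. Transfer its values to the
coset $\Omega_r$. The direct sum $S$ of these $k$ unitary transfers satisfies
\[
 S\cF_nf=\bigl(\Phi(\xi,\eta)\bigr)_{\xi\in\Omega_r,\ \eta\in\Omega_k}.
\]
For $\xi\in\Omega_r$, definition~\eqref{eq:H} gives
$g_j(\xi)=\Phi(\xi,\xi^{jr/k})$. The number $\xi^{r/k}$ is a primitive $2k$th
root of unity, so $\xi^{jr/k}$ runs through $\Omega_k$ exactly once as $j$
varies. Explicitly, if $\xi=\exp(\pi\ii a/r)$ with $a$ odd, then
$\xi^{jr/k}=\exp(\pi\ii aj/k)$. This index rule defines a permutation $\Pi$
with
\[
 \Pi S\cF_nf=(\cF_rg_j)_j=(U_r\oplus\cdots\oplus U_r)H_nf.
\]
Thus $U_n=S^{-1}\Pi^{-1}(U_r\oplus\cdots\oplus U_r)$. The inverse of a unitary
coset transfer is another one, so we may take $V_1=S^{-1}\Pi^{-1}$ and
continue with $U_r$. Each step replaces $\nu$ by $\lceil\nu/2\rceil$.
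\end{proof}

\section{Exact arithmetic without coefficients}\label{sec:codes}

Let $q\ge3$ be odd. The \emph{code of length $n$} of a polynomial
$f\in(\ZZ/q\ZZ)[X]$ of degree less than $n$ is the vector
$H_nf\in(\ZZ/q\ZZ)^n$. By Lemma~\ref{lem:H}, the code determines $f$.

\begin{theorem}[Arithmetic on codes]\label{thm:codes}
Let $q\ge3$ be odd, let $N\ge4$ be a power of two, and let words have
$\Theta(\log(qN))$ bits. Put
\[
 \lambda=\log\log N\cdot\log\log(qN).
\]
After a setup of $O(N+\log q)$ word operations, the following bounds hold
for all powers of two $n,n'\le N/2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item Conversion between coefficients and a code of length $n$ costs
 $O(n\log n)$. Sums and scalar multiples of codes cost $O(n)$.
\item If $n'=2n$, the code of length $n'$ of $fg$ is obtained from the codes
 of length $n$ of $f$ and $g$ at cost $O(n\lambda)$.
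\item If $0\le i\le j\le n$ and $j-i\le n'$, the code of length $n'$ of
 $[f]_i^j$ is obtained from the code of length $n$ of $f$ at cost
 $O((n+n')\lambda)$.
\end{enumerate}
All results are exact.
\end{theorem}

\begin{proof}
Let $P=C\lceil\log(qN)\rceil$, with an absolute constant $C$ chosen below.
The setup computes $\pi$ by Machin's formula and $\exp(2\pi\ii/N)$ by its
Taylor series, using $O(P)$ word operations. It tabulates $\mu_N$ by
successive multiplication, which loses $O(\log N)$ bits. It also tabulates
the first $2\log N$ powers of $2^{-1}=(q+1)/2$ modulo $q$. Part~(i) follows
from Lemma~\ref{lem:H} and linearity.

\emph{Lifting.} Regard the code of $f$ as an integer vector $x$ with entries
in $[0,q)$, and define
\[
 \tilde f=H_n^{-1}x\in\ZZ[1/2][X].
\]
We never compute the coefficients of $\tilde f$. Lemma~\ref{lem:H} shows that
$n\tilde f$ has integer coefficients and that $\|\tilde f\|_2\le q\sqrt n$.
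The homomorphism $\ZZ[1/2]\to\ZZ/q\ZZ$ sends $\tilde f$ to $f$, because $H_n$
is invertible modulo $q$. Define $\tilde g$ in the same way.

Put $h=\tilde f\tilde g$ in case~(ii), and $h=[\tilde f]_i^j$ in case~(iii).
Then $\deg h<n'$, and $h$ reduces modulo $q$ to the required polynomial.
Moreover,
\begin{equation}\label{eq:integer}
 y=n^2H_{n'}h\in\ZZ^{n'}.
\end{equation}
The required code is $n^{-2}y\bmod q$. It suffices to approximate each
coordinate of $y$ to within $1/4$.

\emph{Numerical evaluation.} We proceed in three steps.
\begin{enumerate}[leftmargin=2.1em]
\item Compute $\cF_n\tilde f=U_nx$, and in case~(ii) also $\cF_n\tilde g$.
\item Compute $\cF_{n'}h$. The set $\Omega_{n'}$ is covered by
 $\max(1,n'/n)$ cosets of $\mu_n$. In case~(ii), transfer both factors to
 these cosets and multiply pointwise. In case~(iii), use two transfers per
 coset and the identity
 \[
  h=X^{-i}\bigl((\tilde f\bmod X^j)-(\tilde f\bmod X^i)\bigr).
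 \]
\item Compute $y=n^2U_{n'}^{-1}\cF_{n'}h$.
\end{enumerate}
Here $U_1=1$. By Proposition~\ref{prop:factor}, the three steps comprise
$O(\log\log N)$ layers. By Lemma~\ref{lem:coset}, each layer costs
$O((n+n')\log P)$. This gives the asserted running times.

\emph{Precision.} The exact vector after each layer has Euclidean norm at
most $(qN)^{C_0}$, for an absolute constant $C_0$. Each layer introduces an
error of norm at most $(qN)^{O(1)}2^{-P}$. All but a bounded number of layers
are unitary and do not amplify earlier errors. The remaining layers,
including the pointwise product, have Lipschitz constant $(qN)^{O(1)}$ within
distance one of the exact data. Hence the accumulated error never exceeds
$(qN)^{C_1}2^{-P}$, where $C_1$ does not depend on $C$. Take
$C\ge C_0+C_1+2$. Then every call to Lemma~\ref{lem:coset} has inputs of
modulus at most $2^P$, and the final error is less than $1/4$. Rounding
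recovers~\eqref{eq:integer}.
\end{proof}

The output is again a vector of residues modulo $q$. Neither numerical error
nor coefficient growth passes from one operation to the next, so the
operations can be composed any number of times at the same precision.
Part~(iii) with $i=0$ also changes the length of a code. We may therefore
keep every polynomial at a length proportional to its degree bound.

\section{The canonical pair, evaluation, and interpolation}\label{sec:main}

\begin{theorem}[Arbitrary nodes]\label{thm:main}
Let $p$ be an odd prime and let $2\le m\le p$. Given any distinct
$a_1,\ldots,a_m\in\F_p$, each of the following can be computed
deterministically with
\begin{equation}\label{eq:main}
 O(m\log m\,\log\log m\,\log\log p+\log p)
\end{equation}
word operations:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item the polynomial $Z=\prod_i(X-a_i)$;
\item the values at the nodes of a given polynomial of degree less than $m$;
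\item the polynomial of degree less than $m$ with given values at the nodes;
\item the canonical pair~\eqref{eq:bezout}.
\end{enumerate}
Input and output polynomials are written in the monomial basis.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:codes} with $q=p$ and a sufficiently large $N=O(m)$.
Then $\lambda=O(\log\log m\log\log p)$. Run the recurrences~\eqref{eq:tree} on
codes, and store the codes of all the $Z_v$. At a leaf, the code is the
coefficient vector itself. A vertex $v$ needs a bounded number of sums,
products, and slices of length $O(m_v)$, at cost $O(m_v\lambda)$. A whole
pass through the tree therefore costs $O(m\lambda\log m)$. Only polynomials
at the root are converted to or from coefficients.

An upward pass for the $Z_v$ proves~(i). For~(ii), obtain the root polynomial
$W_v$ by one ordinary division, encode it, and pass downward.

Now apply~(ii) to $Z'$. The values $Z'(a_i)$ are nonzero. Their inverses
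follow from their prefix products with $O(m)$ multiplications and one
inversion. To interpolate values $y_i$, make an upward pass for the $L_v$
with $c_i=y_i/Z'(a_i)$. This proves~(iii). As in~\cite[Lemma~2.1]{Zeng},
evaluating~\eqref{eq:bezout} at the nodes shows that $t$ interpolates the
values $1/Z'(a_i)$. One ordinary product and one ordinary division then give
$s=(1-tZ')/Z$. By~\eqref{eq:ordinary}, all the ordinary operations fit
within~\eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:poly}
If $\log p\le(\log m)^{O(1)}$, and in particular if $p\le m^{O(1)}$, the four
problems of Theorem~\ref{thm:main} take $O(m\log m\,(\log\log m)^2)$ word
operations.
\end{corollary}

\section{B\'ezout pairs from coefficients}\label{sec:gcd}

The same saving is available when the roots are unknown. We use the
division steps of Bernstein and Yang~\cite{BY}, whose recursion does not
depend on the degrees of the remainders. The proof includes the facts about
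them that we need.

\begin{theorem}[Extended gcd]\label{thm:gcd}
Let $p$ be an odd prime, and let $f,g\in\F_p[X]$ satisfy
$\deg g<\deg f=m$, where $m\ge1$. Their monic gcd $h$, and polynomials $s,t$
with $sf+tg=h$ and $\deg t<m$, can be computed deterministically with
\[
 O(m\log m\,\log\log m\,\log\log(mp)+\log p)
\]
word operations.
\end{theorem}

\begin{proof}
Maintain polynomials $A,B$ and integers $d,e$ with $\deg A=d\ge0$ and
$\deg B\le e$. Thus $B=0$ when $e<0$. Start from $(A,d)=(f,m)$ and
$(B,e)=(g,m-1)$. Put $F=\rev_dA=X^dA(1/X)$ and $G=\rev_eB$, so that
$F(0)\ne0$.

A \emph{step} first exchanges $(A,d)$ with $(B,e)$ if $d>e$ and $G(0)\ne0$.
After this, either $G(0)=0$ or $d\le e$. The step then performs
\begin{equation}\label{eq:step}
 B\leftarrow F(0)B-G(0)X^{e-d}A,\qquad e\leftarrow e-1.
\end{equation}
This preserves the degree conditions and the ideal $(A,B)$, and it lowers
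$d+e$ by one. After $n\ge2m$ steps we have $e<0$. Then $B=0$, and $A$ is a
gcd of $f$ and $g$.

On the reversals, \eqref{eq:step} reads
\[
 \begin{pmatrix}F\\G\end{pmatrix}\leftarrow
 \frac1X\begin{pmatrix}X&0\\-G(0)&F(0)\end{pmatrix}
 \begin{pmatrix}F\\G\end{pmatrix}.
\]
Hence $n$ steps multiply $(F,G)^{\mathsf T}$ by $X^{-n}Q$, where the entries
of the matrix $Q$ are polynomials of degree at most $n$. By induction, $Q$
and the final $d,e$ depend only on the initial $d,e$ and on $F,G$
modulo~$X^n$.

For a power of two $n$, compute $Q$ recursively. Truncate $F,G$ modulo
$X^{n/2}$ and find the matrix $Q_1$ of the first $n/2$ steps. The slices
$[\,\cdot\,]_{n/2}^n$ of the entries of $Q_1(F,G)^{\mathsf T}$ are the inputs
for the next $n/2$ steps. Find their matrix $Q_2$, and return $Q_2Q_1$.
Coefficients are inspected only when $n=1$, where codes and coefficient
vectors coincide. By Theorem~\ref{thm:codes}, the cost on codes satisfies
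\[
 T(n)\le2T(n/2)+O(n\lambda),\qquad
 \lambda=O(\log\log m\log\log(mp)).
\]
Take the least power of two $n\ge2m$. Encoding the inputs, running the
recursion, and decoding $Q$ cost $O(m\lambda\log m)$ in all.

With the final values of $d$ and $e$, consider the matrix
\[
 X^n\diag(X^d,X^e)\,Q(1/X)\,\diag(X^{-m},X^{1-m}).
\]
Comparing the two forms of a single step shows that it is the product of the
exchanges and of the matrices of~\eqref{eq:step}. Its entries are therefore
polynomials, and they have degree $O(m)$. Its first row $(s_0,t_0)$ satisfies
$s_0f+t_0g=A$. Compute $A$ from this identity, and rescale so that $A=h$.
Finally put $t=t_0\bmod f$ and $s=(h-tg)/f$. This takes a bounded number of
inversions and of ordinary operations~\eqref{eq:ordinary}.
\end{proof}

Taking $f=Z$ and $g=Z'$ gives the canonical pair of any squarefree
$Z\in\F_p[X]$ from its coefficients, whether or not $Z$ splits.

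\section{Bit complexity}\label{sec:bit}

The saving does not come from the unit price of a word multiplication. Let
$\I(b)\ge b$ be any upper bound for the size of Boolean circuits that
multiply $b$-bit integers.

\begin{theorem}\label{thm:bit}
Let $p$ be an odd prime of $b$ bits and let $2\le m\le p$. Each problem of
Theorem~\ref{thm:main} has a Boolean circuit consisting of
\[
 O\Bigl(m\log m\,\bigl(\I(b)+b\,(\log\log mb)^4\bigr)\Bigr)
\]
gates and at most one subcircuit for inversion in $\F_p$.
\end{theorem}

\begin{proof}
The sequence of operations in Theorem~\ref{thm:main} depends only on $m$ and
$p$. Its permutations and constants can therefore be built into the circuit.
Multiplying $O(b)$-bit integers costs $O(\I(b))$. So does reducing them
modulo $p$ with a stored reciprocal. Hence the conversions, the prefix
products, and the ordinary operations~\eqref{eq:ordinary} fit within the
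bound. It remains to perform products and slices on codes with
$O(\I(b)+b(\log\ell)^4)$ gates per coordinate, where
$\ell=\lceil\log(mb)\rceil$.

Put $K=\lceil b/\ell\rceil$. Since $m\le p$, we have $K\ell=O(b)$. In the
proof of Theorem~\ref{thm:codes}, split the lifted code as
$x=\sum_{a<K}2^{a\ell}x_a$, with the entries of $x_a$ in $[0,2^\ell)$. Put
$\tilde f_a=H_n^{-1}x_a$, and define $\tilde g_a$ likewise. Then
$h=\sum_a2^{a\ell}h_a$, where
\[
 h_a=\sum_{a'+a''=a}\tilde f_{a'}\tilde g_{a''}
 \qquad\text{or}\qquad h_a=[\tilde f_a]_i^j.
\]
Each $n^2H_{n'}h_a$ is an integer vector. Compute these vectors by the same
three numerical steps. All norms and Lipschitz constants are now
$2^{O(\ell)}$, so $P=O(\ell)$ suffices for exact rounding.

The linear layers act on $O(K)$ vectors separately. They use
$O(K\log\log m\log\ell)$ operations on $O(\ell)$-bit numbers per coordinate.
By~\cite{SS}, each such operation takes $O(\ell\log\ell\log\log\ell)$ gates.
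Since $\log\log m\le\log\ell$, the total is $O(b(\log\ell)^4)$.

The pointwise product becomes, at each point of $\Omega_{n'}$, a convolution
of two sequences of $K$ numbers of $O(\ell)$ bits. Separate real and
imaginary parts and signs. Kronecker substitution then computes this
convolution with a bounded number of $O(b)$-bit products. After rounding,
adding the shifted integers takes $O(b)$ gates per coordinate. Multiplication
by $n^{-2}$ modulo $p$ takes $O(\I(b))$.
\end{proof}

\begin{corollary}\label{cor:target}
Apart from one inversion, the canonical pair of $m$ distinct nodes in $\F_p$,
for an odd $b$-bit prime $p$, has circuits of size $O(m\log m\cdot\I(b))$ in
each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item $\I(b)=\Theta(b\log b)$, as in~\cite{HvdH}, and
 $\log b\ge(\log\log m)^4$;
\item $\I(b)=\Omega(b(\log b)^4)$, as for schoolbook or Karatsuba
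 multiplication, and $m\le p$ is arbitrary.
\end{enumerate}
\end{corollary}

\begin{proof}
In case~(i), use $\log\log mb=O(\log\log m+\log\log b)$. In case~(ii), use
$\log\log mb=O(\log b)$. In both cases the second term in
Theorem~\ref{thm:bit} is $O(\I(b))$.
\end{proof}

\section{Consequences and remaining scope}\label{sec:conclusion}

Over prime fields of polynomial size, a level of a product tree or of the
Euclidean recursion needs only $O((\log\log m)^2)$ word operations per
coefficient. Full transforms are needed only at the root.
Table~\ref{tab:bounds} compares the resulting bounds with the classical ones.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.38\textwidth}ll@{}}
\toprule
Problem and model & Classical bound & Bound proved here\\
\midrule
Canonical pair, evaluation, interpolation; words, $p\le m^{O(1)}$
 & $m\log^2m$ & $m\log m\,(\log\log m)^2$\\[2pt]
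Extended gcd; words, $p\le m^{O(1)}$
 & $m\log^2m$ & $m\log m\,(\log\log m)^2$\\[2pt]
Canonical pair, evaluation, interpolation; gates, $b$-bit $p$
 & $mb\log m\,\log(mb)$ & $mb\log m\,(\log b+(\log\log mb)^4)$\\
\bottomrule
\end{tabular}
\caption{Upper bounds over $\F_p$, $p$ odd, up to constant factors. The
classical column uses $O(n\log n)$ multiplication. The last row omits one
field inversion.}
\label{tab:bounds}
\end{table}

Two questions are not answered here. The first is whether the remaining
factors can be removed on the word RAM. One of them is the number of layers
in Proposition~\ref{prop:factor}, and the other comes from the block FFTs in
Lemma~\ref{lem:coset}. The second is whether a comparable saving is possible
for straight-line programs in characteristic zero. There, Zeng's lower bound
$\Omega(m\log m)$ applies~\cite{Zeng}, and our rounding step is unavailable.
That lower bound concerns a different model, so we make no claim of
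optimality for the word and bit algorithms.

\section*{Reproducibility and disclosure}

The algorithms have not been implemented, and no proof relies on a computer
calculation. The constants have not been optimized, and no practical speedup
is claimed.

\end{document}
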